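# On hybrid gene regulatory networks that compute exactly for all parameters in a box of any prescribed width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study piecewise affine gene regulatory networks with step regulation and Filippov solutions. Their production coefficients, degradation rates and thresholds are constant in time, but each is known only up to a prescribed factor, which may be arbitrarily large. For any such factor and any stack machine we construct one network whose non-convergent solutions, after a transient, execute exactly the infinite runs of the machine, for every admissible parameter value. Its number of genes depends only on the number of stacks and on the uncertainty of the degradation rates. Consequently, no algorithm can distinguish families in which all systems are globally asymptotically stable from families in which every system has an open set of non-convergent initial states. We also obtain open sets of parameters with sustained oscillations but no periodic orbit, and we show that the size of continuous piecewise quadratic convergence certificates has no computable bound, even at the most favourable parameter value.

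## I. INTRODUCTION

The logic of a Genetic Regulatory Network (GRN) is often known much better than its kinetic constants. Piecewise affine models [1] suit this situation, because much of their behaviour can be read from the order of thresholds and focal points [2], [3].

In [4] Pasquini and Angeli considered a polytope of production rates sharing one state transition graph. They gave LMI conditions under which every system in the polytope has a piecewise quadratic Lyapunov function, and proposed robust convergence as the next goal. Sufficient conditions for convergence followed in [5], [6]. We ask whether such a programme can be completed, at least in the favourable case where the answer does not depend on the parameters.

In [7] global stability was proved undecidable for discrete-time piecewise affine systems, and in [8], [9] stability problems were proved undecidable for polynomial vector fields. These constructions use exactly specified coefficients, and there are reasons to expect uncertainty to remove the obstruction. In [10], [11] reachability was shown to be decidable for classes of bounded systems that are robust to small persistent perturbations. For GRNs, the robust simulation of [12] covers Turing machines with bounded memory. Robust negative results exist in other settings: [13] stores data in an unbounded state space, while [14] perturbs the trajectories of an automaton whose constants are exact.

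We show that constant parameter uncertainty, of any prescribed size, does not remove the obstruction. A GRN with bounded concentrations can maintain an unbounded memory without error although none of its parameters is known accurately. The construction also controls all solutions, including sliding ones and those with badly prepared initial states. It therefore applies to global convergence, and gives the same answer at every point of the parameter box. We are not aware of an earlier result of this kind.

The mechanism is self-calibration. Several pulses travel around one ring of genes, and data are the time lags between them. All pulses use the same genes, so the unknown delays cancel. Slowing a gene *before* a reference instant applies an unknown nonlinear map to one lag. Slowing it *after* that instant applies exactly the inverse map.

Some ingredients are classical. Stacks are coded by real numbers as in [16], and storing data in clock values is standard for timed automata [14], [15]. The recursive program of Section VII is a stack version of Hooper's technique [17], [18], combined with Bennett's history tape [19]. The use of Hooper's technique for stability is due to [7].

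Sections II and III fix the background and the model, and Section IV states the problem and the main results. The network is built in Section V and analysed in Section VI. Section VII treats convergence and Lyapunov functions, Section VIII gives an example, and Section IX concludes.

## II. NOTATION AND MATHEMATICAL BACKGROUND

We write $[\,\cdot\,]\in\{0,1\}$ for the truth value of a condition and $\vee$ for disjunction.

A *stack machine* has $k$ binary stacks and finitely many instructions, one of which is initial. There are three kinds of instruction:

- push a symbol $\alpha\in\{0,1\}$ on stack $j$ and go to a given instruction;
- pop stack $j$ and go to one of two instructions, according to the symbol removed;
- halt.

A configuration consists of an instruction and $k$ infinite binary words. An *infinite run* is the sequence of instructions performed from a configuration that never leads to a halt. It is *self-contained* if every pop removes a symbol pushed earlier in the run.

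We use three published results.

**(R1)** It is undecidable whether a two-counter machine halts when started with zero counters [20].

**(R2)** The first-order theory of the ordered field of real numbers is decidable [21].

**(R3)** Let $H$ be upper semicontinuous on $\mathbb R^n$, with nonempty compact convex values. Suppose $x^*$ is globally asymptotically stable (GAS) for $\dot x\in H(x)$, that is, it is Lyapunov stable and attracts all solutions. Then there are a smooth $V$ and a continuous $W$, positive off $x^*$, with $\nabla V(x)\cdot v\le -W(x)$ for all $v\in H(x)$ [22].

## III. PIECEWISE AFFINE MODEL OF A GRN

As in [3], [4], concentrations evolve according to

$$\dot x_i=f_i(x)-c_ix_i,\qquad f_i(x)=\sum_j b_{i,j}\,s_{i,j}(x).\tag{1}$$

Each $s_{i,j}$ is a *signal*, meaning a Boolean function of finitely many step functions $[x_l>\theta_{l,r}]$. A *network* is the list of these Boolean functions. Its parameter vector $p=(b,c,\theta)$ is positive and constant in time, and $\sigma^p$ denotes the resulting system.

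The thresholds cut the state space into open boxes $D$, the regulatory domains, on which $f$ has a constant value $f_D$. With $C=\mathrm{diag}(c_i)$, the focal point of $D$ is $C^{-1}f_D$. A domain containing its focal point is a *sink*. Solutions are the absolutely continuous solutions of the Filippov inclusion [23]

$$\dot x\in H_p(x):=\mathrm{conv}\{f_D-Cx\ :\ x\in \mathrm{cl}(D)\}.\tag{2}$$

We let $x$ range over $\mathbb R^n$ so that (R3) applies. The orthant $\mathbb R^n_+$ is forward invariant, and all initial states that we exhibit belong to it.

We say that a signal *equals* 0 or 1 at $x$ only if it has that value on every regulatory domain adjacent to $x$. Two elementary consequences of (2) are used throughout.

- A signal that equals 0 or 1 enters (1) with that value, and otherwise it acts as a number in $[0,1]$. Isolated instants are irrelevant.
- If the velocities of $x_i$ on both sides of a threshold have the same strict sign, $x_i$ crosses it without delay. If both point strictly towards it, $x_i$ stays on it.

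## IV. PROBLEM FORMULATION

**Definition 1.** Let $K,\kappa$ be positive integers. A *$(K,\kappa)$-family* consists of a network and a positive rational vector $(\bar b,\bar c,\bar\theta)$. Its systems are the $\sigma^p$ with $p$ in the box

$$\mathcal P=\{\,\bar b\le b\le K\bar b,\quad \bar\theta\le\theta\le K\bar\theta,\quad \bar c\le c\le\kappa\bar c\,\},$$

where all components vary independently. The family is *qualitatively uniform* if, throughout $\mathcal P$, the thresholds of each gene keep the same strict order and each focal point stays in the same regulatory domain. ■

A qualitatively uniform family has a single qualitative model in the sense of [2]. Fixing $c$ and $\theta$ gives a polytope of production rate functions, as in [4]. For $\kappa=K$, every parameter is uncertain by the factor $K$.

**Problem 1.** A qualitatively uniform family is given, with the promise that either all of its systems have a GAS equilibrium or none does. Decide which is the case. ■

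**Definition 2.** Assign to each instruction $\iota$ of a stack machine a signal, called its *mark*. A solution *executes* $\iota_1\iota_2\ldots$ from time $t_0$ if the later times at which some mark equals 1 form separated bounded intervals tending to infinity, and on the $\nu$-th interval that mark is the one of $\iota_\nu$. ■

**Theorem 1.** *Given positive integers $K,\kappa$ and a machine $\mathcal M$ with $k\geq1$ stacks, one can compute a qualitatively uniform $(K,\kappa)$-family with*

$$n=k(5\kappa+1)+5\kappa^2+2\kappa+7$$

*genes, a set of marks, and a nonempty bounded open box $U\subset\mathbb R^n_+$ with the following properties. For every $p\in\mathcal P$, the system $\sigma^p$ has a sink $D^*$ with focal point $x^*$, and:*

*(a) every solution either converges to $x^*$, or has no limit and executes an infinite run of $\mathcal M$ from some time on;*

*(b) every infinite run of $\mathcal M$ is executed by some solution;*

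*(c) if $\mathcal M$ has a self-contained infinite run from its initial instruction, then every solution starting in $U$ executes it and has no limit.*

**Theorem 2.** *Fix positive integers $K,\kappa$. From a two-counter machine $M$ one can compute a qualitatively uniform $(K,\kappa)$-family with $5\kappa^2+27\kappa+12$ genes, and a nonempty open box $U\subset\mathbb R^n_+$, such that for every $p\in\mathcal P$:*

*(a) $\sigma^p$ has exactly one equilibrium $x^*$, which lies in a sink, and has no nonconstant periodic solution;*

*(b) if $M$ halts, $x^*$ is GAS;*

*(c) if $M$ does not halt, no solution starting in $U$ converges.*

*In particular, Problem 1 is undecidable for every fixed $K$ and $\kappa$.*

With known degradation rates, 44 genes therefore suffice for any prescribed uncertainty on production coefficients and thresholds. The signals and the nominal parameters depend on the machine and on $K,\kappa$.

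## V. A SELF-CALIBRATING NETWORK

Increasing $K$ only strengthens Theorem 1, so assume $K\ge\max\{10,\kappa,k\}$. Put

$$L=5\kappa+1,\qquad B=\kappa(L+1)+1,\qquad m=kL+B+2,$$

$$\mu=K^9,\quad S=K^{13},\quad E=2K^{15},\quad F=4K^{15},\quad N=K^{18},\quad T=2mF.$$

There are $m$ ring genes, indexed modulo $m$, and four further genes $y,y',z,w$. This gives the stated $n$.

### A. The ring

Ring genes have $\bar c_i=K$. Define the *age* of gene $i$ by $u_i=-K^{-1}\ln x_i$, with $u_i=+\infty$ if $x_i\le0$. Without production, the age grows at the rate $r_i=c_i/K\in[1,\kappa]$.

For an integer $a$, a threshold of *level* $a$ has a rational nominal value in $[e^{-Ka}/2,\,e^{-Ka}]$. Let $\langle a\rangle_i$ be the age at its actual value; we omit $i$ when it is clear. Since $K\ge10$,

$$|\langle a\rangle-a|\le 1/4 .$$

Inside square brackets, $a$ always stands for $\langle a\rangle$, so $[u_i>a]$ is a step function. A gene has only the thresholds that occur in the formulas below. It is *at rest* if $u_i=\langle0\rangle$.

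For $1\le j\le k$, gene $jL$ has two *zones*, namely the age intervals

$$Z_j=(\langle E\rangle,\langle E+1\rangle),\qquad Z_j'=(\langle E-K^3-1\rangle,\langle E-K^3\rangle).$$

The production rates of the ring are

$$f_i=b_i\,[u_i>0]\,\Big([u_{i+1}>3]\vee\big([u_i<2]\,[u_{i-1}<F]\big)\Big)+\sum_{Z\text{ in gene }i}b_Z\,[u_i\in Z]\,\mathrm{Slow}_Z,\tag{3}$$

with the signals $\mathrm{Slow}_Z$ defined below. We take $\bar b_i=K^33^K$. We take $\bar b_Z$ to be half the nominal threshold at the exit of $Z$, which is its endpoint of larger age.

Call the large parenthesis in (3) the *reset signal*. While it equals 1, a gene with finite age above $\langle0\rangle$ comes to rest within time $1/K$, because $(1-e^{-1})b_i/c_i>K$. It then slides on that threshold.

### B. The controller

Replace each instruction of $\mathcal M$ by a block of labelled *states*. The first state of a block is its *entry*.

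- A push of $\alpha$ on stack $j$ becomes an idle entry, then $N$ states labelled $(Z_j,+)$, then $\alpha\mu$ states labelled $(Z_j',-)$.
- A pop of stack $j$ has an entry labelled "read $j$", with two branches. Branch $\alpha$ consists of $\alpha\mu$ states $(Z_j',+)$ followed by $N$ states $(Z_j,-)$.
- A halt becomes a single halt state, which is its own successor.

Each chain leads to the entry of the appropriate next instruction. Add one idle state $q_0$ leading to the entry of the initial instruction, and number the states $1,\dots,Q$.

Genes $y$ and $y'$ hold the current and the next state. Each has thresholds with nominal values $K^{9q+4}$, $1\le q<Q$, which divide the line into *bands* $1,\dots,Q$. Band $q$ contains an *inner interval*, bounded by thresholds with nominal values $K^{9q-3}$ and $K^{9q+2}$. A gene *stores* $q$ if it lies in the closure of this interval.

Define the *window* signals

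$$W_{a,a'}=[a<u_0<a']\,[u_1<2]\prod_{i=2}^{B+1}[u_{-i}<2]$$

for $(a,a')=(4,5),\ (6,7),\ (6,S),\ (S,S+1)$. Let $\mathrm{next}$ be the successor of the state whose band contains $y$. If that state reads $j$, the branch is $\alpha=[u_{jL}>E+7K]$. Set

$$f_y=\sum_q b^y_q\Big(W_{4,5}\,[y'\in\text{band }q]+(1-W_{4,5})\,[y\in\text{band }q]\Big),$$

$$f_{y'}=\sum_q b^{y'}_q\Big(W_{S,S+1}\,[\mathrm{next}=q]+(1-W_{S,S+1})\,[y'\in\text{band }q]\Big).$$

For both genes take $\bar c=2K^2(9Q+3)$ and $\bar b_q=\bar cK^{9q}$. The $q$-th focal value then lies in $[K^{9q-1},K^{9q+1}]$, at distance more than 1 from the ends of the inner interval. Since $K^{9Q+3}e^{-\bar c/(2K)}\le1$, we have the following property.

**(S)** A stored state is kept while the gene's window signal equals 0. If a gene that stores a state is driven by its $q$-th term for a time at least $1/(2K)$, it ends in the open inner interval of $q$.

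Finally, $\mathrm{Slow}_Z$ is $W_{6,S}$ when $y$ is in the band of a state $(Z,+)$. It is $1-W_{6,S}$ in the band of a state $(Z,-)$, and 0 in all other bands.

### C. The watchdog and the alarm

Let $\mathrm{Home}$ be the conjunction of:

- $W_{6,7}$;
- $[E-K^{15}<u_{jL}<E-K^{11}]$ for $1\le j\le k$;
- $[-1<u_i<1]$ for all $i\notin\{0,L,\dots,kL\}$;
- the conditions that $y$ and $y'$ lie in inner intervals.

Let $\Omega$ be the closure of the set where $\mathrm{Home}=1$. The mark of an instruction is $\mathrm{Home}\cdot[y\in\text{band of its entry}]$.

Let $\mathrm{Err}$ be the disjunction of:

- $y$ is in the band of a halt state;
- $[E-1<u_{jL}<E+K^{11}]=0$ for some $1\le j\le k$;
- $y$ is in the band of a state reading some $j$, and $[E+5K<u_{jL}<E+9K]=1$.

The watchdog $z$ and the alarm $w$ are governed by

$$f_z=b_z\,\mathrm{Home},\qquad f_w=b_w\big(\mathrm{Bad}\vee[w>\theta_w]\big),\qquad \mathrm{Bad}=[z<\theta_z]\vee(W_{S,S+1}\,\mathrm{Err}).$$

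To complete the network, **multiply every production rate except $f_w$ by $[w<\theta_w']$**. The nominal values are

$$\bar c_z=\bar c_w=\bar\theta_z=\bar\theta_w=1,\qquad \bar\theta'_w=K^2,\qquad \bar b_w=K^5,\qquad \bar b_z=4K^23^{KT}.$$

The point $x^*$ with $w=b_w/c_w\ge K^4>\theta'_w$ and all other coordinates zero is the focal point of a sink $D^*$. Using $(1-e^{-c/(2K)})/c\ge1/(4K)$ for $0<c\le K$, we obtain three properties.

**(A1)** If $w>\theta_w$ at some time, then $w\to b_w/c_w$, all other production eventually stops, and $x\to x^*$.

**(A2)** If $w\ge-1$ and then $\mathrm{Bad}=1$ for a time $1/(2K)$, then $w$ exceeds $\theta_w$.

**(A3)** If $z\ge0$ and then $\mathrm{Home}=1$ for a time at least $1/(2K)$, then $z\ge K3^{KT}$. From such a value, $z$ stays above $\theta_z$ for a time $T$.

The family is qualitatively uniform. For $y,y',z,w$ this is clear from the values above. Ring thresholds are ordered by their levels, and $b_i/c_i\ge K3^K$ exceeds all of them. If $\theta^-$ is the exit threshold of a zone $Z$ and $\phi=b_Z/c_i$, then

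$$\frac1{2K^3}\le\frac{\phi}{\theta^-}\le\frac12 .\tag{4}$$

So $\phi$ lies less than one unit of age beyond the exit, where the gene has no other threshold.

## VI. ANALYSIS OF THE NETWORK

Fix any $p\in\mathcal P$. The *core system* is obtained by deleting $w$ and replacing $[w<\theta'_w]$ by 1. A solution of $\sigma^p$ solves the core system as long as $w<\theta_w'$.

### A. Tokens and zones

A *launch state* has $u_{jL}\in[5,3K^{15}]$ for $0\le j\le k$, and all other ring ages in $[\langle-1\rangle,\langle1\rangle]$. Every point of $\Omega$ is a launch state.

At a launch state, place *token* $j$ in its *home gene* $jL$. A token has the age of its gene, and moves to the next gene when this age reaches $\langle F\rangle$. A *lap* lasts until token 0 has gone around the ring and reached age $\langle7\rangle$ in gene 0.

Measure distance along the ring by travel time in the absence of production. An age difference $\xi$ in gene $i$ is thus a distance $\xi/r_i$, and gene $i$ has length

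$$\tau_i=\frac{\langle F\rangle_i-\langle0\rangle_i}{r_i}\in\Big[\frac{F-1/2}{\kappa},\ F+\frac12\Big].\tag{5}$$

The circumference is $\Pi=\sum_i\tau_i$.

A zone $Z$ has length $\ell\le3/2$. When $\mathrm{Slow}_Z=1$ and the reset signal is 0, the speed in $Z$ is $1-\phi/x_i\in[1/2,1)$. Let $\theta^+\ge2\theta^-$ be the entry threshold. The delay accumulated across $Z$ is

$$\beta_Z=\frac1{c_i}\ln\frac{1-\phi/\theta^+}{1-\phi/\theta^-}.$$

The logarithm lies between $\phi/(2\theta^-)$ and $\ln2$. By (4) and $K\le c_i\le K^2$,

$$K^{-6}\le\beta_Z\le1.\tag{6}$$

**Lemma 1.** *For every core solution, the lap following a launch state lasts at most $T$, and during it the following hold.*

*(a) A token enters each new gene at age exactly $\langle0\rangle$. The reset signal of the gene holding it is 0, except at the instant of entry.*

*(b) Any two tokens are at least 4 genes apart. For $1\le j\le k$, token $j$ is at most $B$ genes ahead of token $j-1$.*

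*(c) After the first $3/2$ time units, every gene without a token is at rest, with one exception. A gene just left by a token has age at least $\langle F\rangle$ until that token reaches age $\langle3\rangle$, and is at rest a time $1/K$ later.*

*(d) $W_{a,a'}=0$ unless token 0 is in gene 0 with age in $[\langle a\rangle,\langle a'\rangle]$. It equals 1 if this age is in the open interval and all tokens are in their home genes.*

*Proof.* Initially the reset signal is 0 in genes with a token and 1 in the others. The latter come to rest within time $3/2$, long before any token changes gene.

Assume (b) so far, and consider a token about to leave gene $i$. Genes $i+1$ and $i+2$ are at rest. When $u_i$ crosses $\langle F\rangle$, the reset signal of gene $i+1$ becomes 0, so its age grows from exactly $\langle0\rangle$. Gene $i$ keeps ageing until $u_{i+1}=\langle3\rangle$. By then $[u_{i+1}<2]=0$, so the reset signal of gene $i+1$ no longer depends on gene $i$.

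Gene $i$ now comes to rest within time $1/K$, and zone terms can only accelerate this. It is then held at rest by $[u_i<2][u_{i-1}<F]$ until the next token arrives. This proves (a) and (c) by induction on the handovers, as long as (b) holds.

By (5), the initial distance from token $j-1$ to token $j$ lies between $5(F-1/2)$ and $(L+1)(F+1/2)$. The lower bound also holds from token $k$ to token 0. During a lap, a token meets each of the $2k$ zones at most twice, and loses at most one time unit per passage whatever the signals do. So these distances change by at most $4k\le 4K$.

Tokens $d$ genes apart are at a distance between $(d-1)(F-1/2)/\kappa$ and $(d+1)(F+1/2)$. Since $F=4K^{15}$, comparison gives $d>3$ in all cases, and $d<\kappa(L+1)+2$ for tokens $j-1$ and $j$. Hence (b) cannot fail at a first handover. The lap lasts at most $\Pi+2k+2\le T$.

For (d), the factor $[a<u_0<a']$ vanishes unless gene 0 or gene 1 holds a token. Suppose this is token $j\ge1$. Then token $j-1$ is in one of the genes $-B,\dots,-3$. By (c), that gene or its predecessor has age above $\langle2\rangle$, so $W_{a,a'}=0$. If token 0 is in gene 1, then $u_0\ge\langle F\rangle$ or $u_1>\langle2\rangle$, and again $W_{a,a'}=0$. Finally, when all tokens are at home, genes $1$ and $-B-1,\dots,-2$ have ages at most $\langle1\rangle$. ■

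In particular, each of the windows $(4,5)$, $(6,7)$ and $(S,S+1)$ lasts between $1/(2K)$ and $3/2$ when the tokens are at home. We call $(S,S+1)$ the *check window*, and its first instant the *strobe*.

### B. Operations on the leads

When all tokens are at home, define the *lead* of token $j\ge1$ by

$$h_j=\frac{u_{jL}-\langle E\rangle}{r_{jL}}-\frac{u_0-\langle S\rangle}{r_0}.$$

It is constant while no token is slowed, and it will encode stack $j$.

Consider a token on a line whose only slow zone is $Z$, and suppose it crosses the entry of $Z$ at time 0. Let $\Psi_Z(t)$ be its signed distance from the entry at time $t$. Then $\Psi_Z$ is an increasing bijection of $\mathbb R$ with $t-\beta_Z\le\Psi_Z(t)\le t$, and

$$\Psi_Z(t)=t\quad(t\le0),\qquad \Psi_Z(t)=t-\beta_Z\quad(t\ge\ell+\beta_Z).$$

Let $\delta_Z$ be the distance from the entry of $Z$ to age $\langle E\rangle$ in the same gene, and put

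$$G_Z(h)=\Psi_Z(h+\delta_Z)-\delta_Z .$$

For $Z'_j$ we have $\delta_{Z'_j}\ge\ell+K^2-1$. Hence

$$G_{Z_j'}^{\pm1}(h)=h\mp\beta_{Z'_j}\qquad\text{for }h\ge-2K.\tag{7}$$

For $Z_j$ we have $\delta_{Z_j}=0$. Thus $G_{Z_j}$ fixes every $h\le0$, maps $h\ge0$ into $[0,h]$, and subtracts $\beta_{Z_j}$ from every $h\ge3$. Define increasing bijections $\pi_{j,\alpha}$ and two intervals by

$$\pi_{j,\alpha}(h)=G_{Z_j}^N(h)+\alpha\mu\beta_{Z_j'},\qquad I=[-2K,\,K^{11}+2],\qquad J=[0,\,K^9+3].$$

By (6), $N\beta_{Z_j}\ge K^{12}$ and $K^3\le\mu\beta_{Z'_j}\le K^9$. Therefore

$$\pi_{j,0}(I)\subset[-2K,3],\qquad \pi_{j,1}(I)\subset[K^2,\infty),\qquad \pi_{j,\alpha}(J)\subset J.\tag{8}$$

For $h\in J$, the intermediate values of the $N+\alpha\mu$ steps composing $\pi_{j,\alpha}$ also lie in $J$.

### C. One lap

**Lemma 2.** *Let a core solution start in $\Omega$, with $y$ storing $q$ and with leads $h_j$. Put $h_j'=G_Z^{\pm1}(h_j)$ if $q$ has a label $(Z,\pm)$ with $Z$ in gene $jL$, and $h_j'=h_j$ otherwise. Then at least one of the following holds.*

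*(Fail) $\mathrm{Bad}=1$ throughout the interior of the check window.*

*(Pass) The state $q$ is not a halt state, and all $h_j,h_j'$ lie in $I$. At the end of the lap, $\mathrm{Home}=1$ during the open window $(6,7)$, the leads are $h_j'$, and $y$ stores a successor of $q$. If $q$ reads $j$, the branch taken is 0 when $h_j\le3$ and 1 when $h_j\ge K^2$.*

*Suppose moreover that $q$ is not a halt state, that all $h_j,h_j'$ lie in $J$, and that $h_j\notin(3,K^2)$ if $q$ reads $j$. Then (Pass) holds and $W_{S,S+1}\mathrm{Err}=0$ throughout the lap.*

*Proof.* By Lemma 1(d) and (S), $y$ stores $q$ until token 0 returns to age $\langle4\rangle$ in gene 0.

*Step 1: up to the strobe.* The check window ends within time $K^{13}$, during which ages grow by at most $K^{14}$. So all tokens stay at home until then. They start upstream of the zones of their home genes.

Let $o_j=(u_{jL}-\langle E\rangle)/r_{jL}$ at the strobe. If $q$ has a label $(Z,+)$ with $Z$ in gene $jL$, then $Z$ is slow until the strobe. Free motion would put token $j$ at distance $h_j+\delta_Z$ from the entry, so its actual distance is $\Psi_Z(h_j+\delta_Z)$. Thus $o_j=h_j'$. In every other case $o_j=h_j$. In all cases $h_j$ and $h_j'$ are within 1 of $o_j$.

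*Step 2: the check.* In the check window, ages grow by at most $3K/2$. Hence (Fail) holds in each of these cases:

- $q$ is a halt state;
- some $u_{jL}$, $j\ge1$, stays outside $[\langle E-1\rangle,\langle E+K^{11}\rangle]$ throughout the window;
- $q$ reads $j$, and $u_{jL}=\langle E+7K\rangle$ at some instant of the closed window.

Assume that none of them occurs. Then $-3/2-3K/2\le o_j\le K^{11}+1/2$, so $h_j,h_j'\in I$. Also $\mathrm{next}$ has one definite value throughout the window, and by (S) the gene $y'$ then stores it.

If $q$ reads $j$, then during the window

$$r_{jL}h_j\le u_{jL}-\langle E\rangle\le r_{jL}h_j+3K/2.$$

So $h_j\le3$ gives $u_{jL}<\langle E+5K\rangle$ and branch 0, while $h_j\ge K^2$ gives $u_{jL}>\langle E+9K\rangle$ and branch 1.

Under the additional hypotheses, $o_j\in J$, so $0\le u_{jL}-\langle E\rangle\le K^{10}+5K$ in the window. Together with the preceding estimate, this gives $\mathrm{Err}=0$ there, and none of the three cases occurs.

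*Step 3: the return.* Let $A=(\langle S\rangle-\langle4\rangle)/r_0$. We claim that when token 0 returns to age $\langle4\rangle$ in gene 0, each token $j\geq1$ is at signed distance $h_j'-A$ from age $\langle E\rangle$ in its home gene.

For any $A'\in[K^{12}-1,K^{13}]$, and in particular for $A$, we have

$$-2K^{14}\le r_{jL}(h'_j-A')\le-K^{12}/2.\tag{9}$$

So the claimed point does lie in the home gene, upstream of both zones.

If $q$ has no label $(Z,-)$, all tokens move freely after the strobe and $o_j=h'_j$. The claim then holds at time $\Pi-A$ after the strobe.

Now let $q$ have label $(Z,-)$, with $Z$ in gene $jL$. The zone is slow from the strobe onwards. Token 0 crosses it once, so it returns after time

$$t^*=\Pi-A+\beta_Z.$$

Each token $i\ne0,j$ has its claimed point at distance $\Pi-A$ ahead, and crosses $Z$ exactly once on the way. So it arrives there at the same time $t^*$.

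At time $t$ after the strobe, token $j$ is at distance $\Psi_Z(\Psi_Z^{-1}(h_j+\delta_Z)+t)$ from the entry of $Z$, as long as this distance is below $\Pi$. At $t=t^*$ the expression equals

$$\Psi_Z^{-1}(h_j+\delta_Z)+\Pi-A=\Pi+\delta_Z+h_j'-A,$$

which is below $\Pi$ by (9). This proves the claim.

*Step 4: the update.* While token 0 goes from $\langle4\rangle$ to $\langle7\rangle$, its distance to $\langle S\rangle$ stays in $[K^{12}-1,K^{13}]$. By (9) the other tokens stay upstream of their zones, so they move freely whatever $y$ does. In window $(4,5)$ the gene $y$ copies $y'$, by (S).

When window $(6,7)$ opens, more than $1/K$ has elapsed since token 0 had age $\langle3\rangle$. So all ring genes without a token are at rest. Together with (9) and (S), this gives $\mathrm{Home}=1$ in that window. ■

**Remark 1.** Step 3 is the self-calibration. The quantities $\Pi$, $\beta_Z$ and $\Psi_Z$ are unknown, but they are the same for every token and every lap. This is where constancy of the parameters is needed. ■

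### D. Proof of Theorem 1

*(a)* Consider a solution that does not converge to $x^*$. By (A1), $w\le\theta_w$ at all times, so it solves the core system. Since $\dot w\ge-c_ww$, eventually $w\ge-1$. After that the solution must visit $\Omega$. Otherwise $z\to0$ and eventually $\mathrm{Bad}=1$ forever, contrary to (A2).

From this visit on, Lemma 2 applies lap after lap, and (A2) excludes (Fail). Hence $y$ follows an infinite path of controller states, and all leads at the starts of laps lie in $I$. The solution has no limit, because $u_0$ keeps returning to both $\langle0\rangle$ and $\langle F\rangle$. After discarding an initial part of the path, it executes an infinite sequence of pushes and pops. We must show that this sequence is a run of $\mathcal M$.

By Lemma 2 and (7), a push of $\alpha$ on stack $j$ applies $\pi_{j,\alpha}$ to $h_j$. A pop of stack $j$ taking branch $\alpha$ applies $\pi_{j,\alpha}^{-1}$. Neither changes the other leads.

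Match pushes and pops on stack $j$ as opening and closing brackets. We claim that a matched pop takes the branch of the symbol pushed, and restores the lead $h$ that preceded the push. By induction on the length of the enclosed sequence, the operations between them have no net effect on $h_j$. So the pop starts from $\pi_{j,\alpha}(h)$ with $h\in I$. By (8) and Lemma 2 it takes branch $\alpha$, and therefore restores $h$.

List the branches taken by the unmatched pops of stack $j$, extending the list arbitrarily if it is finite. With these lists as initial stack contents, $\mathcal M$ performs exactly the observed sequence.

*(b)* For an infinite word $\omega=\alpha_1\alpha_2\ldots$ put

$$C_j(\omega)=\bigcap_{\nu\ge1}\pi_{j,\alpha_1}\circ\cdots\circ\pi_{j,\alpha_\nu}(J).$$

By (8) this is a nested intersection of nonempty compact subsets of $J$, so it is nonempty. Also $C_j(\alpha\omega)=\pi_{j,\alpha}(C_j(\omega))$.

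Given a configuration with an infinite run, choose a launch state such that:

- $u_0\in(S+2,S+3)$, and $h_j\in C_j(\omega_j)$, where $\omega_j$ is the content of stack $j$;
- $|u_i|<1/2$ for the ring genes without a token;
- $y\in(K^{9q_0},2K^{9q_0})$ and $y'\in(K^{9q_1},2K^{9q_1})$, where $q_1$ is the entry of the first instruction;
- $z\in(K3^{KT},2K3^{KT})$ and $w\in(0,1)$.

The check window has already passed, and no zone is slow. Steps 3 and 4 above show that every core solution reaches $\Omega$ with the same leads and with $y$ storing $q_1$.

Each subsequent block preserves the relation $h_j\in C_j(\text{current content of stack }j)$. During a push the leads stay in $J$. A pop reads the correct symbol by (8), and retraces the values of a push. So the last part of Lemma 2 applies to every lap.

By (A3), $z>\theta_z$ at all times. Hence $\mathrm{Bad}=0$, $w$ decays, and the core description remains valid for $\sigma^p$ forever. The solution executes the given run.

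*(c)* Define $U$ by the conditions in (b), with $q_1$ the entry of the initial instruction, but replace the conditions on the leads by $u_{jL}\in(E+K^2,E+K^2+1)$. This open box does not depend on $p$. On it,

$$0<\frac{K^2-1/4}{K}-\frac{13}{4}\le h_j\le K^2+\frac54,$$

so the initial leads lie in $J$. Along a self-contained run, the lead $h_j$ between blocks is the image of its initial value under $\pi_{j,\alpha_1}\circ\cdots\circ\pi_{j,\alpha_\nu}$. Here $\alpha_1\ldots\alpha_\nu$ are the symbols pushed and not yet popped, read from the top. No pop occurs when $\nu=0$, so the argument of (b) applies. As in (a), the solution has no limit. ■

## VII. CONVERGENCE AND LYAPUNOV FUNCTIONS

### A. A machine without spurious runs

Global convergence concerns all initial states, so we need a machine that behaves correctly from every configuration. The next lemma is a variant of Hooper's theorem [17]. We prove the exact form needed.

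**Lemma 3.** *From a two-counter machine $M$ one can compute a machine $\mathcal M$ with five stacks such that:*

*(a) no infinite run of $\mathcal M$ is eventually periodic;*

*(b) if $M$ halts, $\mathcal M$ has no infinite run;*

*(c) otherwise, $\mathcal M$ has a self-contained infinite run from its initial instruction.*

*Proof.* The stacks are $X_1,X_2,\Gamma_1,\Gamma_2,\Lambda$. For a stack $X$, let $|X|\le\infty$ be the number of consecutive 1s on top. The counters of $M$ are $|\Gamma_1|,|\Gamma_2|$, and its current instruction is kept in the finite control. A top symbol is tested by popping it and pushing it back. We use the following loop-free macros.

- `move(X,Y)` pops $X$, halts if the symbol is 0, and otherwise pushes 1 on $Y$.
- `open` saves the instruction of $M$ on $\Lambda$, resets it to the initial one, and pushes 0 on $\Gamma_1,\Gamma_2$.
- `close` pops $\Gamma_1,\Gamma_2$ and restores the saved instruction from $\Lambda$.
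- `forward` halts if $M$ is at a halt. Otherwise it performs one step of $M$ and records the instruction and branch on $\Lambda$.
- `back` pops such a record and undoes the step.

The program is:

```
Main:  push 0 on X1; repeat forever { Run(X1,X2); push 1 on X1 }

Run(X,Y):
 1  push 0 on Y; open
 2  while top(X)=1 { Run(Y,X); move(X,Y); forward }
 3  while top(Y)=1 { move(Y,X); back; Run(Y,X); halt if top(X)=0 }
 4  pop Y; close; return
```

A call records its place on $\Lambda$. A return pops this record and resumes there, exchanging the roles of $X$ and $Y$ if the place is in `Run`. These roles are kept in the finite control. Records are binary words of fixed length, and a record of the wrong kind causes a halt.

The *fuel* of a call is $|X|$ at its start. By induction on $\nu$, a call with finite fuel $\nu$ behaves as follows. It simulates $\nu$ steps of $M$ from zero counters, making calls with fuels $0,\dots,\nu-1$. It then undoes those steps, making calls with fuels $\nu-1,\dots,0$. It returns with all stacks and the instruction of $M$ restored. The only exception is that $\mathcal M$ halts if `forward` finds that $M$ has halted. Likewise, a call with infinite fuel makes calls with every finite fuel, unless $\mathcal M$ halts.

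If $M$ does not halt, `Main` therefore runs forever and pops only symbols that it has pushed. This proves (c).

We claim that every infinite run, from any configuration, makes calls with arbitrarily large finite fuel. Suppose not. Then all calls made during the run have finite, uniformly bounded fuel, and they all return. The run never reaches the loop of `Main`, where the fuel grows at each pass.

So, after finishing its current macro, the run is inside an activation of `Run`. This activation cannot stay in line 2 forever, because each pass increases the fuel $|Y|$ of its call. It cannot stay in line 3 forever, because after one full pass $|Y|$ is finite, and it decreases. Thus it returns into line 2 or line 3 of another activation. That one returns for the same reasons, and so on indefinitely.

Let $\nu_i$ be $|X|$ at the $i$-th of these returns. The next activation resumes with $|Y|=\nu_i$. If $\nu_i\ge1$, its line 3 makes a call with fuel at least $\nu_i-1$. Hence the $\nu_i$ are finite and bounded.

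On the other hand, if the activation resumes in line 2, it adds at least one 1 to $Y$. If it resumes in line 3, the test guarantees $|X|\ge1$. In both cases line 3 then transfers all the top 1s of $Y$ to $X$, so $\nu_{i+1}\ge\nu_i+1$. This contradiction proves the claim.

If $M$ halts, a call with large enough fuel makes $\mathcal M$ halt, which gives (b).

For (a), suppose an infinite run is eventually periodic. The net change in the height of a given stack after $t$ instructions is then $\gamma t+O(1)$ for some $\gamma$. So no stack has both arbitrarily large rises and arbitrarily large falls. But a completed call with fuel $\nu$ raises one of $X_1,X_2$ by at least $\nu$ and then lowers it by at least $\nu$. This contradicts the claim. ■

### B. Proof of Theorem 2

Apply Theorem 1 to the machine of Lemma 3, with $k=5$.

An equilibrium or periodic solution other than $x^*$ would execute an infinite run, by Theorem 1(a). An equilibrium cannot do so. For a periodic solution the run would be eventually periodic, because marks are functions of the state. Lemma 3(a) excludes this.

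If $M$ halts, there is no infinite run, so all solutions converge to $x^*$. This point is Lyapunov stable because it lies in an open sink. If $M$ does not halt, Theorem 1(c) applies. Undecidability follows from (R1). ■

**Remark 2.** Under any probability distribution on $\mathcal P$, the probability that $\sigma^p$ is GAS is 1 if $M$ halts and 0 otherwise. No algorithm can therefore estimate this probability, for all families, with error below $1/2$. Discarding non-generic parameters does not help. ■

### C. Piecewise quadratic certificates

For a family from Theorem 2, compute a rational box $\mathcal X=\prod_i[0,\bar x_i]$ that contains $U$ and all focal points for all $p\in\mathcal P$. It is forward invariant. We allow partitions finer than the regulatory domains, which makes the following notion complete.

**Definition 3.** A *certificate of size $\nu$* for $\sigma^p$ is a continuous function $V$ on $\mathcal X$, together with $\nu$ closed $n$-simplices $\Delta$ whose union is $\mathcal X$. On each $\Delta$, $V$ must agree with a polynomial $V_\Delta$ of degree at most two such that

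$$\nabla V_\Delta(x)\cdot v\le-1\qquad\text{for all }x\in\Delta\setminus D^*,\ v\in H_p(x).\quad■$$

**Theorem 3.** *The families of Theorem 2 have the following properties.*

*(a) If $M$ halts, there is a finite set of piecewise affine functions that contains a certificate for each $\sigma^p$, $p\in\mathcal P$.*

*(b) If $M$ does not halt, no $\sigma^p$ has a certificate.*

*(c) There is no computable function $g$ of the description of the family such that, whenever $M$ halts, at least one $\sigma^p$ has a certificate of size at most $g$.*

*Proof.* (a) Fix $p$. By (R3) and scaling, some smooth $V$ satisfies $\nabla V(x)\cdot v\le-3$ for all $x$ in the compact set $\mathcal X\setminus D^*$ and all $v\in H_p(x)$. The set

$$\{(p',x,v):\ p'\in\mathcal P,\ x\in\mathcal X\setminus D^*(p'),\ v\in H_{p'}(x)\}$$

is compact, because the thresholds keep their order and all data depend continuously on $p'$. So the inequality holds with $-2$ for all $p'$ near $p$.

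Interpolate $V$ on the standard triangulation of a uniform grid in $\mathcal X$. As the mesh tends to zero, the gradients of the affine pieces approach $\nabla V$ uniformly. A fine interpolant is therefore a certificate for all those $p'$. Finitely many such neighbourhoods cover $\mathcal P$.

(b) A solution from $U$ stays in $\mathcal X\setminus D^*$. Suppose $V$ is a certificate. Then $V(x(t))$ is Lipschitz. At almost every $t$ its derivative equals $\nabla V_\Delta(x(t))\cdot\dot x(t)$, where $\Delta$ is any simplex visited at a sequence of distinct times tending to $t$. Hence $V(x(t))\to-\infty$, which is impossible on $\mathcal X$.

(c) For a given $\nu$, the existence of some $p\in\mathcal P$ with a certificate of size at most $\nu$ is a first-order sentence over the reals with rational coefficients. By (R2), testing it at $\nu=g$ would decide whether $M$ halts. ■

## VIII. EXAMPLE

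### A. Robust oscillations without periodic orbits

Let $M$ be the machine that increments a counter forever, and take $K=10^6$ and $\kappa=2$. Theorem 2 gives a network with 86 genes. Each production coefficient and threshold can be chosen independently over six orders of magnitude, and each degradation rate over a factor of two.

For every such choice, all solutions from the fixed open box $U$ are bounded and oscillate forever. They all execute the same aperiodic sequence of instructions. Nevertheless the system has no periodic orbit, and its only equilibrium is locally exponentially stable.

Thus no small change of the kinetic parameters can close these oscillations into a periodic orbit. A method that certifies convergence by a Lyapunov function, and refutes it by a second equilibrium or a periodic orbit, is inconclusive at every point of this parameter box.

## IX. CONCLUSIONS AND FUTURE WORK

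For any prescribed bound on constant parameter uncertainty, one piecewise affine GRN reproduces the infinite runs of a given stack machine at every admissible parameter value. Convergence is therefore undecidable even when it is known not to depend on the parameters. In the families of Theorem 2, a search over finer and finer Lyapunov functions succeeds whenever convergence holds, but there is no computable point at which it can be abandoned.

The construction relies on ideal step functions, on sliding modes, and on parameters that are constant in time. The uncertainty acts on the coefficients of (1), not independently on each vector $f_D$. The networks have large regulation functions and extreme concentration ranges, and are not proposed as realistic circuits.

Two questions remain open. The first is whether a single network can work for all parameters compatible with its qualitative model, with no bound $K$. The second is whether a similar result holds without sliding modes.
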